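# Critical width and universality of sign flipping in deep rectifier networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negating a layer of a ReLU network revives the data that the layer had killed. Rister and Rubin used this operation to keep a fraction $2^{-k}$ of a dataset alive through $k$ layers. We show that one sign per layer can do much more in a He-initialized network of fixed width $n$. First, we find a sharp threshold at $n\sim d^3/(24\ln 2)$, where $d$ is the input dimension. Above it, suitable signs keep the condition number of the Jacobian bounded in probability at all depths. Below it, the condition number grows exponentially for every choice of signs. Second, at width $Cd^3$ the signs can replace training. Up to the units of input and output, they make the frozen random network approximate every continuous function on the cube. For Lipschitz targets the error is $O((\ln^2k/k)^{1/d})$, which is optimal for $k$ bits up to the logarithm, and the signs are found in polynomial time.

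**Keywords:** ReLU networks, neuron death, sign flipping, random matrix products, universal approximation

## 1 Introduction

A random ReLU network of fixed width cannot be made arbitrarily deep. Its Jacobian loses one direction after another, and eventually some layer is inactive on all the data. The usual remedies widen the network, change its architecture, or replace the random weights by highly structured ones. It is natural to ask how small an intervention would suffice.

This paper studies a very small one, proposed by Rister and Rubin [1]: keep each weight matrix as it was drawn, and decide only whether to negate it. They showed that a given input survives $k$ random layers of width $n$ with probability $(1-2^{-n})^k$, and that data-dependent signs always keep a fraction $2^{-k}$ of a dataset alive. Their simulations were far better than this guarantee, which vanishes with depth and does not say whether the surviving network is useful.

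Much is known about what happens without such a choice. Networks of fixed width die in probability [2]. Standard ReLU initializations cannot keep the Jacobian close to an isometry [3], and its fluctuations grow with the ratio of depth to width [4]. Its singular values separate exponentially, at rates computed by Newman for Gaussian products [5] and by Haas et al. for gated ones [6]. Tuning the weight variance can stabilize the norm [7], but does not change the condition number. Exact isometry is possible if the weights of every layer are tied together [8].

Another line of work asks how little of a random network must be trained. Pruning uses one bit per weight [9], as does flipping individual weights [10]. Tuning the normalization layers uses two real numbers per neuron [11]. The closest result to ours is due to Cuchiero, Larsson and Teichmann [12], who interpolate generic finite datasets with a random continuous-depth network having five real controls at each time. To our knowledge, neither conditioning nor universality has been established with one bit per layer.

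In this work we keep the operation of [1] and change the rule for using it. We prove that signs can keep the Jacobian well conditioned at unlimited depth when the width exceeds $(1+\varepsilon)d^3/(24\ln2)$, and cannot when it is below $(1-\varepsilon)d^3/(24\ln 2)$, for large $d$. We then show that cubic width allows the signs to program the network. Apart from the signs, we only rescale the input, append a constant coordinate to it, and apply a gain and an offset to the output.

Several of our tools have precedents. The greedy rule combines the power of two choices [13] with an inverse-trace potential in the spirit of [14]. The threshold resembles the recurrence criterion for branching Markov chains [15], although here all branches share the same weights. The use of registers and of maxima and minima follows work on trainable narrow networks [16, 17].

Our main results are:

1. a greedy sign rule with a distortion bound independent of depth (Theorem 3.2),
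2. the sharp critical width for conditioning (Theorems 4.1 and 5.2), and
3. universal approximation by layer signs, at a nearly optimal rate (Theorems 6.1 and 6.5).

## 2 Preliminary definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $Y^+$ for the pseudoinverse, and $C$ for absolute constants.

Let $W_1,W_2,\dots$ be independent $n\times n$ matrices with IID $N(0,2/n)$ entries, and let the biases be zero, as in He initialization [18]. Given signs $s_1,s_2,\ldots\in\{\pm1\}$, the **signed network** is
$$F^s_0(x)=x,\qquad F^s_k(x)=\max\{s_kW_kF^s_{k-1}(x),0\}.$$
Inputs of dimension less than $n$ are padded with zeros.

In Sections 3–5 we fix a nonzero $x\in\mathbb R^d$ with $d\le n$. We let $J^s_k$ be the $n\times d$ Jacobian of $F^s_k$ at $x$, which exists almost surely. Its **condition number** $\kappa(J_k^s)$ is the ratio of its extreme singular values, or $\infty$ if its rank is below $d$. Since $F^s_k(x)=J^s_kx$, a finite condition number implies that $x$ is **alive**, meaning $F_k^s(x)\neq0$. We put
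$$n^*(d)=\frac{d^3}{24\ln2}.$$

Consider a fresh layer $W$ acting on a nonzero **reference vector** $y$, and let $\nu_j=\operatorname{sign}(Wy)_j$. Under the sign $s$, neuron $j$ is **active** if $\nu_j=s$. Let $m_s$ count the active neurons. The **masked matrix** $M_s$ is $sW$ with its inactive rows set to zero. By Hoeffding's inequality, $P(m_s<n/4)\le e^{-n/8}$.

Suppose $y$ lies in the range of an $n\times p$ matrix $Q$ with orthonormal columns. The rows $z_j$ of $\sqrt{n/2}\,WQ$ are standard Gaussian, and
$$S_s:=(M_sQ)^T(M_sQ)=\frac2n\sum_{j:\,\nu_j=s}z_jz_j^T. \tag{1}$$
Since $\nu_j$ is odd in $z_j$, the $\nu_j$ are fair coins independent of the matrices $z_jz_j^T$ (compare [4]). Given $m_s=m$, the matrix $S_s$ is therefore a scaled Wishart matrix. We use three standard facts [19, 20].

* **(W1)** $\mathbb ES_s=\frac{2m}nI$, and $\mathbb ES_s^{-1}=\frac{n}{2(m-p-1)}I$ if $m>p+1$.
* **(W2)** Let $m\ge p$ and $S_s=R^TR$, with $R$ upper triangular and $R_{ii}>0$. The variables $\frac n2R_{ii}^2$ are independent, with laws $\chi^2_{m-i+1}$.
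* **(W3)** For $m\geq p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

## 3 Upper bound

We first show that cubic width suffices. A random layer increases the distortion of $d$ directions at a relative rate of about $d/n$. The better of two signs decreases it at a rate of about $1/\sqrt{nd}$. The second effect wins when $n\gg d^3$.

For later use we also carry an error term. A **frame** is a pair $(Y,E)$, where $Y$ is $n\times p$ of rank $p$, $E$ is $n\times n$, and $Y^TE=0$. Its reference vector is the first column of $Y$, and its **potential** is
$$\Psi=\|Y\|^2+\|Y^+\|^2+\|E\|^2\ \ge 2p.$$
A masked matrix $M$ sends the frame to
$$Y'=MY,\qquad E'=(I-Y'Y'^+)ME,$$
with potential $\Psi'$.

**Lemma 3.1.** *Let $p\le D$, $n\ge2^{14}D^3$ and $\gamma=1/(8\sqrt{nD})$. There is a choice of sign, depending on $W$ only through $WY$, such that*
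$$\mathbb E\Psi'\le\Psi-2\gamma(\Psi-2p)+\frac{16D}{n}\Psi\le(1-\gamma)\Psi+4D\gamma .$$

*Proof.* Write $Y=QG^{1/2}$ with $G=Y^TY$, and use the notation of (1). Put
$$A=G-G^{-1},\qquad \Gamma=\|E\|^2,\qquad \zeta_j=z_j^TAz_j+\Gamma,\qquad \Xi=\sum_{j=1}^n\nu_j\zeta_j .$$
If both $m_+$ and $m_-$ are at least $n/4$, choose $s$ with $s\Xi=-|\Xi|$. Otherwise choose the sign with more active neurons.

As $Y^TE=0$, the matrix $WE$ is independent of $WY$. Hence
$$\mathbb E[\Psi'\mid WY]\le\operatorname{tr}(GS_s)+\operatorname{tr}(G^{-1}S_s^{-1})+\frac{2m_s}n\Gamma .$$
With $K_s=S_s+S_s^{-1}-2I\succeq0$, the right side equals
$$2\operatorname{tr}G^{-1}+\frac1n\sum_j\zeta_j+\frac{s\Xi}n+\operatorname{tr}(G^{-1}K_s). \tag{2}$$
The first two terms together have mean $\Psi$.

For the third term, Gaussian hypercontractivity gives $\mathbb E\zeta_1^4\le81(\mathbb E\zeta_1^2)^2$. Thus $\mathbb E\Xi^4\le4(\mathbb E\Xi^2)^2$, and Hölder's inequality gives $\mathbb E|\Xi|\ge\frac12(\mathbb E\Xi^2)^{1/2}$. The exceptional case of our rule has probability at most $2e^{-n/8}$, so by Cauchy–Schwarz
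$$\mathbb E[s\Xi]\le-0.45\,(n\,\mathbb E\zeta_1^2)^{1/2}.$$
Now $\mathbb E\zeta_1^2=2\|A\|^2+(\operatorname{tr}A+\Gamma)^2$. Since $g+g^{-1}-2\le|g-g^{-1}|$ for $g>0$,
$$\Psi-2p\le\sqrt p\,\|A\|+\Gamma\le2\sqrt p\,\|A\|+|\operatorname{tr}A+\Gamma|\le(3D\,\mathbb E\zeta_1^2)^{1/2}.$$
So the third term of (2) has mean at most $-2\gamma(\Psi-2p)$.

For the last term, condition on $m_+=m\ge n/4$ and put $v=2(m-p-1)/n\ge1/3$. By (W1),
$$\mathbb E[K_+\mid m]=\Big(\frac{(v-1)^2}{v}+\frac{2(p+1)}n\Big)I .$$
Without conditioning, $\mathbb E(v-1)^2=1/n+4(p+1)^2/n^2$. It follows that $\mathbb E[K_+\mathbf 1_{m_+\ge n/4}]\preceq(8D/n)I$. The chosen sign always has $m_s\ge n/4$, so summing over both signs bounds the mean of the last term by $16D\Psi/n$.

This proves the first inequality. The second follows from $16D/n\le\gamma$. ∎

**Theorem 3.2.** *Let $n\ge2^{14}d^3$. The signs can be chosen one layer at a time so that, for every $k$, the singular values $\sigma_i$ of $J_k^s$ satisfy*
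$$\mathbb E\,\frac1d\sum_{i=1}^d(\sigma_i-\sigma_i^{-1})^2\le256\sqrt{d^3/n}.$$

*Proof.* Let $V$ be orthogonal with first column $x/\|x\|$. Apply Lemma 3.1 to $Y=J_k^sV$ and $E=0$, with $p=D=d$. The sum in the statement is $X_k=\Psi-2d$. We have $X_0=0$ and $\mathbb EX_{k+1}\le(1-\gamma)\mathbb EX_k+32d^2/n$. Therefore $\mathbb EX_k\le32d^2/(n\gamma)$. ∎

## 4 Lower bound

One might hope that a better rule, with access to all the weights in advance, would work at a much smaller width. It cannot. For fixed signs, staying well conditioned costs a factor of about $e^{-d^3/(24n)}$ in probability per layer, and the choice of sign recovers at most a factor of two.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. If $d$ is large enough and $d\le n\le(1-\varepsilon)n^*(d)$, then almost surely*
$$\liminf_{k\to\infty}\ \frac1k\,\min_{s\in\{\pm1\}^k}\ln\kappa(J_k^s)>0 .$$

*Proof.* Fix $s$. While $J^s_k$ has full rank, write its QR factorization as $Q_kT_k$. Then $T_k=R_kT_{k-1}$, where the conditional law of the diagonal of $R_k$ is given by (W2).

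Put $\theta_i=\frac12\big(i-\frac{d+1}2\big)$, so that $\sum\theta_i=0$ and $\sum\theta_i^2=(d^3-d)/48$. Define
$$Z_k=\prod_{i=1}^d(T_k)_{ii}^{2\theta_i},$$
with $Z_k=0$ once the rank drops. The diagonal entries of a triangular matrix lie between its extreme singular values, so $Z_k\ge\kappa(J_k^s)^{-d^2}$.

Suppose $m\ge d$ neurons are active in layer $k$, and let $a=\frac m2-\frac{d-1}4$. Then $a-\theta_i=(m-i+1)/2\in(0,m/2]$. The moments of the $\chi^2$ law give
$$\mathbb E\Big[\prod_i(R_k)_{ii}^{2\theta_i}\,\Big|\,m\Big]=\prod_i\frac{\Gamma(a)}{\Gamma(a-\theta_i)}\le\exp\Big(-\frac{d^3-d}{48m}\Big).$$
The inequality is Taylor's theorem with $(\ln\Gamma)''(t)\ge1/t\ge2/m$. Consequently $\mathbb EZ_k\le\phi^k$, where
$$\phi=\mathbb E\exp\Big(-\frac{d^3-d}{48m}\Big),\qquad m\sim\operatorname{Bin}(n,\tfrac12).$$

The number $\phi$ increases with $n$. At $n=\lfloor(1-\varepsilon)n^*(d)\rfloor$ it tends to $2^{-1/(1-\varepsilon)}$ as $d\to\infty$. Thus $2\phi<1$ for large $d$. By Markov's inequality and a union bound over $s$,
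$$P\big(\min_s\kappa(J_k^s)\le e^{\alpha k}\big)\le(2\phi\,e^{\alpha d^2})^k.$$
This is summable for small $\alpha>0$, and Borel–Cantelli finishes the proof. ∎

## 5 Tightness of the lower bound

The two bounds differ by a constant factor. We now close the gap by looking a bounded number of layers ahead. The main point is that different sign strings behave almost independently, even though they use the same weights.

### 5.1 One block of layers

Fix $L$ fresh layers, an $n\times d$ matrix $Q$ with orthonormal columns, and a reference vector $y$ in its range. The sign strings of length at most $L$ form a binary tree.

Put $Q_\emptyset=Q$. If $v$ has parent $u$, let $M_v$ be the masked matrix of the last layer of $v$, whose reference vector is the image of $y$ along $u$. Let $M_vQ_u=Q_vR_v$ be the QR factorization. A string $s$ of length $L$ then maps $Q$ to $Q_sT_s$, where $T_s$ is the upper triangular product of the $R_v$ over the nonempty prefixes $v\preceq s$.

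A string is **admissible** if at least $n/4$ neurons are active in each of its layers. Admissible strings always exist. Let $\mathcal C$ be the set of unit vectors $c\in\mathbb R^d$ with $c_1\ge\dots\ge c_d$ and $\sum c_i=0$. For $c\in\mathcal C$ put
$$b_s=\sum_ic_i\ln(T_s)_{ii}.$$

**Lemma 5.1.** *For each $\varepsilon>0$ there are $L$ and $d_0$ with the following property. If $d\ge d_0$ and $n\ge(1+\varepsilon)n^*(d)$, then $\mathbb E\min_{s\text{ admissible}}b_s<0$ for all $Q$, $y$ and $c\in\mathcal C$.*

*Proof.* Place IID standard normal variables on the non-root nodes of the tree, and let $\mathsf M_L$ be the expected maximum of their sums from the root to a leaf. The law of large numbers for branching random walks [21] gives $\mathsf M_L/L\to\sqrt{2\ln2}$. Fix $L$ with
$$\mathsf M_L>L\sqrt{2\ln2/(1+\varepsilon)} .$$
It suffices to show that any sequence of instances with $d\to\infty$ has a subsequence along which the expectation is negative.

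All strings are admissible with probability tending to one. To keep everything defined, reset $Q_v$ and its reference vector to $Q$ and $y$ at any node with fewer than $n/4$ active neurons.

*Step 1: linearization.* At a node $v$, let $z_j$ be the Gaussian rows in (1). For $a\in\mathbb R^d$ define
$$U_v(a)=\frac1{\sqrt n}\sum_{j\text{ active}}\ \sum_ia_i(z_{ji}^2-1),\qquad \mu=\frac1{\sqrt n}\sum_ic_i\Big(\frac{d+1}2-i\Big).$$
Given the earlier layers, $U_v(a)$ has mean zero and variance $\|a\|^2$. Also $|\mu|\le\sqrt{d^3/(12n)}$ is bounded.

Suppose $m\ge n/4$ neurons are active. Up to row signs, the active $z_j$ form a standard Gaussian matrix. Gram–Schmidt gives $(R_v)_{ii}^2=\frac2nX_i(1-B_i)$. Here the squared column norms $X_i$ are IID $\chi^2_m$, and the $B_i$ are independent with laws $\operatorname{Beta}(\frac{i-1}2,\frac{m-i+1}2)$, where $B_1=0$.

The variables $\ln(X_i/m)-(X_i/m-1)$ are IID with variance $O(n^{-2})$. Moreover
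$$\mathbb EB_i=\frac{i-1}m,\qquad\operatorname{Var}B_i=O(d/n^2),\qquad\mathbb E|\ln(1-B_i)+B_i|=O(d^2/n^2).$$
Using $\sum c_i=0$ and $\|c\|=1$, we obtain
$$\sqrt n\sum_ic_i\ln(R_v)_{ii}=\frac n{2m}\big(\mu+U_v(c)\big)+O_{L^1}\big(\sqrt{d/n}+d^{5/2}n^{-3/2}\big).$$
The factor $n/(2m)$ is bounded and tends to one, and the $U_v(c)$ are bounded in $L^2$. Hence
$$\sqrt n\ \mathbb E\min_{s\text{ admissible}}b_s=L\mu+\mathbb E\min_{s}\sum_{v\preceq s}U_v(c)+o(1). \tag{3}$$

*Step 2: overlaps.* We claim that $\|Q_v^TQ_{v'}\|$ is bounded in probability for distinct $v,v'$ of equal length. Siblings have disjoint active sets, so their overlap is zero.

Otherwise let $u\ne u'$ be the parents, and condition on the earlier layers. For $w\sim N(0,I_n)$, let $H$ be the event that a neuron with weights $w$ is active for both $v$ and $v'$. It depends only on $\Pi w$, where $\Pi$ projects onto the span of the two reference vectors. So $\mathbb E[\mathbf 1_Hww^T]$ differs from $P(H)I$ by a matrix of norm at most $\sqrt2$.

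The matrix $(M_vQ_u)^T(M_{v'}Q_{u'})$ is a sum of $n$ IID terms. Its mean has norm at most $2\|Q_u^TQ_{u'}\|+3$, and its total variance is $O(d^2/n)\to0$. Likewise $\mathbb E\|R_v^TR_v-I\|^2=O(d^2/n)$, so $\|R_v^{-1}\|_{op}\to1$ in probability. The claim follows by induction on the length.

*Step 3: independence.* Write $c=c'+c''$, where $c''$ collects the entries exceeding $d^{-1/4}$ in absolute value. Pass to a subsequence on which $\|c'\|\to\sigma$. Since $\sum|c''_i|\le d^{1/4}$,
$$\mu\le\|c'\|\sqrt{\frac{d^3}{12n}}+\frac{d^{5/4}}{\sqrt n}\le\sigma\sqrt{\frac{2\ln2}{1+\varepsilon}}+o(1). \tag{4}$$

Take nodes $v,v'$ of equal length, with parents $u,u'$, and let $a\in\{c',c''\}$. Put
$$K=Q_u\operatorname{diag}(c')Q_u^T,\qquad K'=Q_{u'}\operatorname{diag}(a)Q_{u'}^T,\qquad q_K(w)=w^TKw-\operatorname{tr}K.$$
Given the earlier layers, the covariance of $U_v(c')$ and $U_{v'}(a)$ is $\mathbb E[\mathbf 1_Hq_Kq_{K'}]$.

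Let $\bar K=(I-\Pi)K(I-\Pi)$. The difference $K-\bar K$ has rank at most four and operator norm at most $2d^{-1/4}$. Also $\mathbb E[q_{\bar K}q_{K'}\mid\Pi w]=2\operatorname{tr}(\bar KK')$. The covariance is therefore
$$2P(H)\operatorname{tr}(KK')+O(d^{-1/4}).$$
If $v=v'$ and $a=c''$, the trace vanishes. For siblings, $P(H)=0$. If $u\neq u'$, then $|\operatorname{tr}(KK')|\le d^{-1/4}\|Q_u^TQ_{u'}\|^2$, which tends to zero in probability by Step 2.

Within a layer, these variables are normalized sums of $n$ conditionally IID vectors with bounded fourth moments. Apply the central limit theorem to their conditional characteristic functions, one layer at a time. It follows that the $U_v(c')$ converge jointly to IID $N(0,\sigma^2)$ variables. Each single $U_{v_0}(c'')$ converges along with them to a centered variable independent of them all.

*Step 4: choosing a string.* If $\sigma>0$, choose $s$ to minimize $\sum_{v\preceq s}U_v(c')$. By Step 3 and boundedness in $L^2$, the mean of this sum tends to $-\sigma\mathsf M_L$, and the mean of $\sum_{v\preceq s}U_v(c'')$ tends to zero. By (4) and the choice of $L$, the right side of (3) has negative upper limit.

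If $\sigma=0$, then $\limsup\mu\le0$. At the two children of the root, the variables $U_v(c)$ are uncorrelated and converge to independent standard normals. Choose the smaller, and use the sign $+1$ afterwards. The later terms have mean zero, so the upper limit in (3) is at most $-1/\sqrt\pi$. ∎

### 5.2 Unlimited depth

When the Jacobian is badly conditioned, $b_s$ is nearly the change in its distortion over a block. Lemma 5.1 thus supplies a restoring drift.

**Theorem 5.2.** *Fix $\varepsilon>0$. If $d$ is large enough and $n\ge(1+\varepsilon)n^*(d)$, there is a random sign sequence $s$ with*
$$\sup_k\ \mathbb E\ln\kappa(J^s_k)<\infty .$$
*It is chosen in consecutive blocks whose length depends only on $\varepsilon$.*

*Proof.* Take $L$ from Lemma 5.1 and fix $d,n$. For a full-rank matrix $X$ with $d$ columns, let $\rho(X)$ be the Euclidean norm of its vector of log singular values, after subtracting their mean. Then $\ln\kappa\le2\rho$.

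For invertible $B$, the log singular values of $XB$ are majorized by the sum of those of $X$ and $B$ (Horn's inequality [22]). Hence $\rho(XB)\le\rho(X)+\rho(B)$. Also $\rho(B^{-1})=\rho(B)$.

In each block choose the admissible string minimizing $\rho$ of the resulting Jacobian. At the start of a block, the Jacobian is a multiple of $Qe^{tc}V^T$, where $t$ is its value of $\rho$, $c\in\mathcal C$, $V$ is orthogonal and $e^{tc}=\operatorname{diag}(e^{tc_i})$. By rotation invariance, we may take $Q$ to be the standard embedding and $y$ a unit vector in $\mathbb R^d$. The expected increment of $\rho$ is
$$g(t,c,y)=\mathbb E\min_{s\text{ admissible}}\big(\rho(T_se^{tc})-t\big).$$
By subadditivity, each term in the minimum is nonincreasing in $t$ and at most $\rho(T_s)$ in absolute value.

Let $\Theta$ be the maximum of $\rho(P_lW_l\cdots P_1W_1Q)$ over $l\le L$ and all coordinate projections $P_j$ of rank at least $n/4$, where the $W_j$ are the layers of the block. Then $\Theta$ dominates every admissible $\rho(T_s)$ and does not depend on $t,c,y$. By subadditivity and (W1), $\mathbb Ee^{\alpha\Theta}<\infty$ for small $\alpha>0$.

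Next we let $t\to\infty$. For upper triangular $T$ with positive diagonal, $e^{-tc}Te^{tc}$ tends to the block diagonal part $T_\infty$ of $T$, with blocks given by the ties in $c$. Thus $\rho(Te^{tc})-\rho(e^{tc}T_\infty)\to0$. The log singular values of $e^{tc}T_\infty$ are $tc+a$, where $a$ lists those of the blocks. Taking determinants within blocks gives
$$\rho(Te^{tc})-t\ \longrightarrow\ c\cdot a=\sum_ic_i\ln T_{ii}.$$
By dominated convergence and Lemma 5.1, $g(t,c,y)$ decreases to a negative limit.

For each $y$, the masks along admissible strings are almost surely constant near $y$, as is admissibility. So $g$ is continuous in $(c,y)$. By compactness there are $t_0,g_0>0$ such that $g(t,c,y)\le-g_0$ for all $t\ge t_0$ and all $c,y$.

Let $t'$ be the value of $\rho$ after the block. Expanding the exponential, for small $\alpha$ we have
$$\mathbb Ee^{\alpha t'}\le(1-\alpha g_0/2)\,e^{\alpha t}+e^{\alpha t_0}\,\mathbb Ee^{\alpha\Theta}.$$
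Hence $\mathbb E\rho$ is bounded at the ends of blocks. Within a block it increases by at most $\mathbb E\Theta$. ∎

## 6 Sign flipping and universal approximation

So far the signs have only preserved information. We now use them to compute.

Let $\Omega=[0,1]^d$, and feed $x\in\Omega$ to the network as $(1,\eta x)$. The constant coordinate plays the role of a first-layer bias. The output $G_k^s(x)$ is the first coordinate of $W_{k+1}F^s_k(1,\eta x)$, so the output weights are also random and frozen. Define
$$\operatorname{err}_k(f)=\min_{s\in\{\pm1\}^k}\ \inf_{\alpha_0,\alpha_1\in\mathbb R}\ \sup_{x\in\Omega}|\alpha_0+\alpha_1G_k^s(x)-f(x)| .$$
Lipschitz constants refer to the maximum norm on $\Omega$.

**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. Let $d\geq1$, $n\ge C_0d^3$, $\delta\in(0,1)$ and $\eta=\delta/n^3$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that:*

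*(a) On $\mathcal E$, a single sign sequence makes $x\mapsto F_k^s(1,\eta x)$ injective and keeps all of $\Omega$ alive, for every $k$.*

*(b) For every 1-Lipschitz $f$ and every $k\ge1/\delta$,*
$$\operatorname{err}_k(f)\le4\Big(\frac{n^7\ln^2k}{k}\Big)^{1/d}$$
*holds on $\mathcal E$, outside an event of probability at most $k^{-2}$. The signs, gain and offset can be found with $k\,n^{O(1)}$ real arithmetic operations and evaluations of $f$.*

*(c) Almost surely on $\mathcal E$, we have $\operatorname{err}_k(f)\to0$ for all continuous $f$ simultaneously.*

The idea is to store a few functions of $x$ at such a small amplitude that the layers act on them linearly. Lemma 3.1 keeps them apart, and also lets us raise or lower each amplitude. To obtain a nonlinearity, we amplify one function until a single neuron cuts through its range.

Throughout, $D=d+5$ and $\gamma$ is as in Lemma 3.1. We take $C_0$ so large that $n^{1/3}/D$ exceeds every absolute constant needed below. Part (b) is trivial unless $k\ge n^7\ln^2k$, so we assume this. Set
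$$\lambda=k^{-30},\qquad L=\lceil4\gamma^{-1}\ln(1/\lambda)\rceil .$$

### 6.1 Storing data

A **state** represents the output of the current layer as
$$h(x)=Y\Lambda u(x)+\beta E\omega(x),\qquad x\in\Omega .$$
Here $(Y,E)$ is a frame, $Y$ has columns $y_0,\dots,y_{p-1}$ with $p\le D$, and $\|\omega(x)\|\le1$. The function $u_0$ is close to one, and $u_1,\dots,u_{p-1}$ are the **registers**.

The matrix $\Lambda=\operatorname{diag}(1,\lambda_1,\dots,\lambda_{p-1})$ and the number $\beta$ are the **scales**. We always keep $\beta\le\lambda\min\{\lambda,\lambda_1,\dots,\lambda_{p-1}\}$, and we write $\lambda^*=\max_{j\geq1}\lambda_j$. The state is **at rest** if all $\lambda_j=\lambda$, $\beta=\lambda^3$ and $\Psi\le k^5$.

For a masked matrix $M$, we have the identity
$$Mh=Y'\Lambda u'+\beta E'\omega,\qquad u'=u+\beta\Lambda^{-1}Y'^+ME\,\omega. \tag{5}$$
Each register moves by at most $\lambda\|Y'^+ME\|$, and $u_0$ by at most $\lambda^2\|Y'^+ME\|$.

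A **run** repeats the following step along a prescribed schedule of scales. Choose the sign by Lemma 3.1 and apply (5). Then change each $\lambda_j$ and $\beta$ by a factor in $[e^{-\gamma/4},e^{\gamma/4}]$, rescaling the columns of $Y'$ and $E'$ inversely so that the represented function is unchanged. A step or run is **quiet** if $\lambda^*\le\lambda$ throughout it.

Let $B$ consist of the columns $y_1,\dots,y_{p-1}$ and those of $E$. A neuron with weights $w$ is **safe** if
$$|w\cdot y_0|>6\sqrt D\,\lambda^*\|B^Tw\|.$$
When $u_0\ge\frac12$ and all $|u_j|\le3$, a safe neuron has $\operatorname{sign}(w\cdot h(x))=\operatorname{sign}(w\cdot y_0)$ on all of $\Omega$. A layer of safe neurons therefore outputs exactly $Mh$.

Let $\Delta$ be the sum of $\|Y'^+ME\|$ over a run. The run **succeeds** if all its neurons are safe, $\Delta\le k^{12}$, and it ends with $\Psi\le k^5$. Suppose it starts with $u_0\ge\frac34$ and all $|u_j|\le2$. Then a successful run describes the true network, moves each register by at most $k^{-18}$, and moves $u_0$ by at most $\lambda k^{-18}$.

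**Lemma 6.2.** *Consider a run of length between $L$ and $k$, starting with potential $\Psi_0\le k^6$.*

*(i) After $l$ steps, $\mathbb E\Psi_l\le e^{-\gamma l/2}\Psi_0+11D$. This is at most $12D$ for $l\ge L$.*

*(ii) Apart from unsafe neurons in non-quiet steps, the run fails with probability at most $k^{-4}$.*

*(iii) Consider any steps at which $\lambda^*$ follows a geometric progression of ratio $e^{\pm\gamma/4}$ bounded by $\tau$, and $\mathbb E\Psi_l\le\bar\Psi$. They contain an unsafe neuron with probability at most $n^2\tau\bar\Psi$.*

*Parts (i) and (iii) hold for runs of any length.*

*Proof.* Rescaling multiplies the potential by at most $e^{\gamma/2}$. By Lemma 3.1, $\mathbb E\Psi_{l+1}\le e^{-\gamma/2}\mathbb E\Psi_l+5D\gamma$, which gives (i).

We next show that, given the past, a neuron is unsafe with probability at most $a\Psi$, where $a=6\sqrt D\lambda^*$. Normalize $w$ to be standard Gaussian, and write $w=gy_0/\|y_0\|+w_\perp$. If $a\|B\|\le\|y_0\|/2$, an unsafe neuron has $|g|\le2a\|B^Tw_\perp\|/\|y_0\|$. This has probability at most $2a\|B\|/\|y_0\|$, a bound which is trivial in the other case. Finally $2\|B\|/\|y_0\|\le2\|B\|\|Y^+\|\le\Psi$.

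The progression in (iii) sums to at most $5\tau/\gamma$. A union bound gives $240n^{3/2}D\tau\bar\Psi\le n^2\tau\bar\Psi$.

For (ii), the quiet steps contain an unsafe neuron with probability at most $12n\sqrt D\lambda k^7$. Independence of $WE$ and $WY$ gives
$$\mathbb E\big[\|Y'^+ME\|^2\mid WY\big]=\tfrac2n\|Y'^+\|^2\|E\|^2.$$
So $\mathbb E\|Y'^+ME\|\le\frac12\mathbb E(\Psi+\Psi')\le2k^6$, and $P(\Delta>k^{12})\le2k^{-5}$. The final potential exceeds $k^5$ with probability at most $12Dk^{-5}$. These three bounds sum to at most $k^{-4}$. ∎

### 6.2 Computing with signs

We use four **instructions** on the vector $v$ of registers:

* **Affine:** replace $v$ by $Av+b$, where $\|A\|_{op},\|A^{-1}\|_{op},\|b\|\le n$.
* **Create:** append a register equal to zero.
* **Delete:** remove a register.
* **Cut:** append the register $(u_j-t)_+$. We choose $j$, while the network chooses $t\in[-\frac13,\frac13]$ and reveals it.

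**Lemma 6.3.** *Start at rest with $|u_0-1|\le\lambda$. Consider an instruction before and after which there are at most $D-1$ registers, all with values in $[-\frac32,\frac32]$. Signs can be chosen for a block of at most $4L$ layers so that the following hold, except with probability $2k^{-4}$.*

*The block ends at rest, and $u_0$ moves by at most $3\lambda k^{-18}$. Up to an error of $3k^{-18}$ in each register, the block either performs the instruction or does nothing. The second outcome occurs only for a cut, and a cut is performed with probability at least $n^{-6}$.*

*Proof.* *Affine.* Replace $v$ by $Av+bu_0$, and multiply $Y$ on the right by the inverse of $\begin{pmatrix}1&0\\\lambda b&A\end{pmatrix}$. This leaves $h$ unchanged and multiplies $\Psi$ by at most $4n^2$. A quiet run of $L$ layers returns the state to rest.

*Create and delete.* To create a register, append a unit column orthogonal to $Y$, with scale $\lambda$ and value zero, and put $e=\lambda^3E\omega$. To delete $u_j$, first lower $\lambda_j$ to $\lambda^2$ by a quiet run. Then remove its column and put $e=\lambda^2y_ju_j+\lambda^3E\omega$. Removing a column does not increase $\|Y^+\|$.

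In both cases $h=Y\Lambda u+e$ with $\|e\|\le\lambda^2a$, where $a=3k^{5/2}$. We obtain a state by setting
$$\beta=\lambda^2,\qquad E=a(I-YY^+),\qquad\omega=e/(\lambda^2a),$$
and adding $\Lambda^{-1}Y^+e$ to $u$. This moves the registers by at most $6\lambda k^5$ and $u_0$ by at most $6\lambda^2k^5$, and it leaves $\Psi\le k^6$. A quiet run lowering $\beta$ to $\lambda^3$ returns the state to rest.

*Cut.* Let $\tau=n^{-5}$. We make an attempt in three stages.

The first stage is a run of $2L$ layers in which $\lambda_j=\max\{\lambda,\tau e^{-\gamma(2L-l)/4}\}$ after $l$ steps. It is quiet for $l\le L$. By Lemma 6.2 and Markov's inequality, with probability at least $\frac12$ it succeeds and ends with $\Psi\le48D\le n^{1/3}$.

The second stage is one layer $W$ with sign $+1$. Let $w$ be its first row, and put $a=w\cdot y_0$ and $b=w\cdot y_j$. Let $M$ be its masked matrix with the first row also set to zero. We require that:

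1. $|a|\le\tau b/3$ and $\frac12\le b\sqrt{n\Psi/2}\le1$;
2. neurons $2,\dots,n$ are safe;
3. $\|W\|_{op}\le4$, and $\|Mz\|\ge\|z\|/2$ for all $z$ in the range of $Y$.

The Gaussian vector $\sqrt{n/2}\,(a,b)$ has covariance eigenvalues in $[1/\Psi,\Psi]$. Condition 1 describes a region of area $\tau/(4\Psi)$, on which its density is at least $1/(2\pi e\Psi)$. So condition 1 has probability at least $n^{-17/3}/C$. Condition 2 is independent of it and has probability at least $1-6n\sqrt D\tau\Psi\ge\frac12$. By (W3) and Hoeffding's inequality, condition 3 fails with probability at most $e^{-n/C}$.

Under these conditions the layer outputs $Mh+e_1(w\cdot h)_+$, where $e_1$ is the first coordinate vector, and $1/n\le b\le1$. Apply (5) to $Mh$. This gives $\Psi'\le16\Psi$ and $\|Y'^+ME\|\le8\Psi$.

Now append the column $be_1$, which is orthogonal to $Y'$ and $E'$. Give it the scale $\tau$ and the register $(w\cdot h)_+/(\tau b)$. Since $|w\cdot h-au_0-\tau bu_j|\le\lambda n$, this register is within $2\lambda n^7$ of $(u_j-t)_+$, where $t=-a/(\tau b)$. The new potential is at most $16\Psi+1+n^2$.

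The third stage is a run of $L$ layers that lowers both large scales as $\max\{\lambda,\tau e^{-\gamma l/4}\}$. By Lemma 6.2 with $\bar\Psi=2n^2$, it succeeds with probability at least $\frac12$. The whole attempt therefore succeeds with probability at least $n^{-6}$.

If the attempt fails, we discard its signs. We use instead the quiet run with constant scales, through the same $3L+1$ layers and from the same starting state. That run fails with unconditional probability at most $k^{-4}$. ∎

All these decisions depend only on the matrices and scales, and on no layer beyond the block. Hence the next block sees fresh weights. We repeat a cut until it is performed. We will use at most $k/(8L)$ blocks in total, so each completed instruction has error at most $k^{-17}$, and $|u_0-1|\le\lambda k^{-17}$ throughout.

The location of a cut is not under our control, but bisection makes up for this.

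**Lemma 6.4.** *Let $y,z$ be registers such that $y$, $z$ and $z+y_+$ take values in $[-1,1]$. With $C\ln k$ instructions and one extra register, we can replace $z$ by $z+y_+$ and delete $y$, with error at most $Ck^{-3}$.*

*Proof.* We maintain an interval $[a,b]$ containing zero, and a function $q$ with values in it. Initially these are $[-1,1]$ and $y$. We store $q$ as the register $(2q-a-b)/(b-a)$.

A cut of this register yields $2(q-t)_+/(b-a)$, for some $t$ in the middle third of $[a,b]$. We then update as follows.

* If $t\ge0$, replace $(q,z,b)$ by $\big(q-(q-t)_+,\ z+(q-t)_+,\ t\big)$.
* If $t<0$, replace $(q,a)$ by $\big(t+(q-t)_+,\ t\big)$.

Each case is an affine instruction, with $A$, $A^{-1}$ and the offset bounded by absolute constants, followed by a deletion. Each preserves $z+q_+$ for every real value of $q$. Neither increases $q_+$ or the distance from $q$ to the current interval.

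The interval shrinks by a factor in $[\frac13,\frac23]$. We stop once $b-a\le k^{-3}$, which takes $O(\ln k)$ rounds. Instruction errors change $z+q_+$, and the distance from $q$ to the interval, by $O(k^{-17}\ln k)$ in total. Since $b-a\ge k^{-3}/3$ throughout, all registers stay in $[-\frac32,\frac32]$. At the end $q_+\le2k^{-3}$, and we delete $q$. ∎

*Proof of Theorem 6.1.* The input is a state in which $Y$ consists of the first $d+1$ coordinate vectors, $E=0$, $u=(1,x)$ and all $\lambda_j=\eta$. While $E=0$, the scale $\beta$ plays no role and $u$ does not move.

Let $\mathcal E$ be the event that every neuron is safe in the infinite run with scales $\eta e^{-\gamma l/4}$. Lemma 6.2 with $\bar\Psi=13D\le n$ gives $P(\mathcal E)\ge1-n^3\eta=1-\delta$. On $\mathcal E$, each layer outputs $Y\Lambda(1,x)$ with $Y$ of full rank. This proves (a).

For (b), note that $\lambda\le\eta$. Begin with a run of $L$ layers with scales $\max\{\lambda,\eta e^{-\gamma l/4}\}$. Its non-quiet steps coincide with those of the infinite run. So on $\mathcal E$ it brings the registers $x_1,\dots,x_d$ to rest, except with probability $k^{-4}$.

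We may assume $f(0)=0$. Let $N=\lfloor(k/(n^7\ln^2k))^{1/d}\rfloor$. Divide $\Omega$ into $N^d$ equal cubes, with centers $\xi$, and put
$$\hat f(x)=\min_\xi\ \max_{i,\pm}\ \big(f(\xi)\pm(x_i-\xi_i)\big).$$
Then $f\le\hat f\le f+1/N$.

We compute $\hat f/8$ using a running minimum, a running maximum, and a register for the current affine term. All three take values in $[-\frac14,\frac14]$. Since $\max\{z,y\}=z+(y-z)_+$, and minima reduce to maxima by negation, each update is one application of Lemma 6.4. At the end we delete all registers except the minimum.

This program uses at most $d+4$ registers and $I\le CdN^d\ln k$ instructions. Maxima and minima do not amplify uniform errors, and there are at most $2dN^d\le k$ of them. So the final register $u_1$ is within $Ck^{-2}$ of $\hat f/8$.

Allow $\lfloor k/(8L)\rfloor$ blocks. Each completes an instruction with conditional probability at least $n^{-6}$. Since $L\le C\sqrt{nD}\ln k$,
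$$n^{-6}\lfloor k/(8L)\rfloor\ \ge\ C^{-1}\sqrt{n/D}\;N^d\ln k\ \ge\ \max\{2I,\,24\ln k\}$$
when $C_0$ is large. By the Chernoff bound, the blocks run out with probability at most $k^{-3}$. We fill the remaining depth with one quiet run.

Let $w$ be the output row. Except with probability $k^{-3}$, we have $|w\cdot y_1|\ge k^{-4}\|w\|\|y_1\|$. Using $\|y_1\|\ge\Psi^{-1/2}$ and $\Psi\le k^5$, we get
$$\Big|\frac{G_k^s(x)-w\cdot y_0}{\lambda\,w\cdot y_1}-u_1(x)\Big|\le\frac{\|w\|\sqrt\Psi\,(\lambda k^{-17}+\lambda^3)}{\lambda\,|w\cdot y_1|}\le2k^{-8}.$$
Thus $\operatorname{err}_k(f)\le1/N+Ck^{-2}\le2/N$, which gives the stated bound. The exceptional events have total probability at most $Ck^{-3}\le k^{-2}$. Each layer is examined at most twice, at a cost polynomial in $n$. This proves (b).

For (c), apply (b) and Borel–Cantelli to a countable family of 1-Lipschitz functions whose multiples are dense in $C(\Omega)$. The claim follows because $\operatorname{err}_k$ is homogeneous and 1-Lipschitz in the uniform norm. ∎

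### 6.3 Tightness of the rate

A packing argument, of the kind used by Kolmogorov and Tikhomirov [23], shows that $k$ signs cannot do much better.

**Theorem 6.5.** *Let $n$ and $\eta$ be arbitrary. If $P(\operatorname{err}_k(f)<\varepsilon)\ge\frac12$ for every 1-Lipschitz $f$, then $\varepsilon\ge\frac12(2k+4)^{-1/d}$.*

*Proof.* Take a grid of $M\ge(2\varepsilon)^{-d}$ points in $\Omega$ with spacing $2\varepsilon$. Each of its $2^M$ labelings by $\{0,2\varepsilon\}$ extends to a 1-Lipschitz function. By averaging, some realization of the weights approximates at least half of these functions.

A labeling that is approximated can be read off by thresholding $G_k^s$ or $-G_k^s$. Each $s$ accounts for at most $2M$ labelings in this way. Hence $2^{k+1}M\ge2^{M-1}$, which forces $M\le2k+4$. ∎

At width $n=\lceil C_0d^3\rceil$, the factor $n^{7/d}$ is bounded by an absolute constant. The two rates then differ by a factor of at most $C(\ln k)^{2/d}$.

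## 7 Implications for network design

### 7.1 Width and depth

With independent symmetric weights, a deeper network must also be wider in order to stay alive [1, 2]. Sign flipping removes this dependence. The sufficient widths in Theorems 3.2, 5.2 and 6.1 involve the input dimension but not the depth. For rescaled inputs, Theorem 6.1(a) replaces the living fraction $2^{-k}$ by the whole cube.

Read in the other direction, the threshold says that a wide network can keep about $(24n\ln2)^{1/3}$ input directions well conditioned through its layer signs. Preserving more directions at unlimited depth requires a stronger intervention.

### 7.2 Initialization and training

A scheme that makes one binary decision per layer might seem too weak to affect what a network computes. Theorem 6.1 shows that a deep random network can turn such decisions into any continuous target, and Theorem 6.5 shows that, at fixed width, it does so with only a squared logarithmic overhead in bits.

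The construction is not intended as a practical training method. Its constants are large, and the output gain is polynomial in $k$.

## 8 Conclusions

We have determined the width at which one sign per layer can keep a random ReLU network well conditioned at every depth. The critical width is asymptotic to $d^3/(24\ln2)$. At a constant multiple of this width, the same operation gives universal approximation at a nearly optimal rate.

Several questions remain. Our lower bound concerns the Jacobian at a given input, so we have not shown that cubic width is necessary for approximation. We do not know whether the input scaling, the two output parameters or the logarithm in Theorem 6.1 can be removed. Finally, our proofs use Gaussian weights, and other symmetric distributions would require new estimates.
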